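# Nonconvergence of the plain Newton-min algorithm for all non-monotone symmetric elliptic stencils on periodic grids of dimension at least two

Claude

*Autonomous unpublished manuscript*

**Abstract:** The plain Newton-min algorithm, or primal-dual active set method, solves the linear complementarity problem $0\le x\perp(Mx+q)\ge0$ when $M$ is an M-matrix. Ben Gharbia and Gilbert showed with circulant examples that it may cycle when $M$ is a P-matrix. We locate the frontier exactly for the multilevel circulant matrices that discretize second order elliptic operators. Take a finite symmetric stencil in dimension $d\ge2$, whose symbol is positive except for a nondegenerate zero at the origin, and add a positive diagonal shift. The algorithm converges for all periodic grids, shifts, vectors $q$ and starting points if and only if no off-centre coefficient of the stencil is positive. Otherwise, however small the positive coefficients are, cycles occur on all large dyadic grids when the shift is small. This applies to every such stencil of order higher than two and to the usual central difference for a mixed derivative. The vectors $q$ are built for the purpose, and the grids are very large.

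**Key-words:** circulant matrix, linear complementarity problem, M-matrix, Newton's method, nonconvergence, obstacle problem, order barrier.

## 1 Introduction

Given a square matrix $M$ and a vector $q$, the linear complementarity problem asks for a vector $x$ such that
$$\mathrm{LC}(M,q):\qquad 0\le x\perp(Mx+q)\ge0 .$$
It is uniquely solvable for every $q$ exactly when $M$ is a P-matrix, that is, has positive principal minors [4]. An M-matrix is a P-matrix with nonpositive off-diagonal entries. The plain Newton-min algorithm is the undamped Newton method for $\min(x,Mx+q)=0$. It is widely used on discrete obstacle problems, where it is also called the primal-dual active set method or policy iteration.

We consider the matrices that such problems produce on periodic grids. A *stencil* is a finitely supported real sequence $a=(a_k)_{k\in\mathbb Z^d}$. We call it *elliptic* if, for some $c>0$,
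$$a_{-k}=a_k,\qquad \sum_ka_k=0,\qquad \hat a(\theta):=\sum_ka_k\cos(k\cdot\theta)\ge c\|\theta\|^2\quad\text{on }[-\pi,\pi]^d .$$
We call it *monotone* if $a_k\le0$ for all $k\ne0$. For $\sigma>0$, the formula
$$(M_{n,\sigma}u)(y)=\sigma u(y)+\sum_ka_k\,u(y-k),\qquad y\in\mathbb Z_n^d,$$
defines a symmetric positive definite matrix, hence a P-matrix. On a mesh of width $h$, the shift is $\sigma=\lambda h^2$ for a reaction term $\lambda u$, and $\sigma=h^2/\Delta t$ for an implicit Euler step.

Convergence for M-matrices is proved by Hintermüller, Ito, and Kunisch [6, 2003] and by Kanzow [7, 2004]. The first paper also covers sufficiently small perturbations of a given M-matrix. Ben Gharbia and Gilbert [1, 2009] found cycles for circulant P-matrices of every order at least 3, and proposed to delimit the class of matrices for which convergence holds. They later characterized P-matricity by the absence of cycles of length two [2, 2013]. Their circulant examples are nonsymmetric and have off-diagonal entries larger than the diagonal ones. A small symmetric positive definite example is given by Curtis, Han, and Robinson [5, 2015].

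For discretized operators, Reisinger and Witte [9, 2012, section 2.3] give a cycle on a coarse grid with two unknowns, whose matrix is not a P-matrix. They note that mixed derivatives typically destroy the M-matrix property on every mesh, and they expect this to be harmless on fine meshes. The growth of the iteration count under refinement is studied in [8, 2026]. We know of no earlier cycle for a stencil close to the five-point Laplacian.

This paper shows that, for elliptic stencils on periodic grids of dimension $d\ge2$, the M-matrix theorem cannot be extended at all: *the algorithm converges for all $n$, $\sigma$, $q$ and starting points if and only if the stencil is monotone.* In particular, such unconditional convergence limits the order of consistency to two. Refinement is no remedy. If the stencil is not monotone and $\sigma\to0$ as $n\to\infty$, cycles exist for a set of sizes $n$ of density one. Our vectors $q$ depend on the grid, and we claim nothing about a fixed smooth obstacle.

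Since the positive coefficients may be arbitrarily small, their effect has to be accumulated over many iterations. The cycle has two parts. First, a front of active constraints moves away from a fixed active line, and steadily raises the iterate ahead of it. A maximum principle would forbid this. Second, one distant constraint reacts to this rise with the wrong sign. It is eventually released, and its reactivation launches a new front.

Section 2 states the algorithm and a criterion for cycling. Section 3 constructs the front. Section 4 constructs the distant constraint and proves nonconvergence. Section 5 gives the characterization and examples, and section 6 lists what remains open.

## 2 The algorithm

Let $M$ be a P-matrix.

**Algorithm 2.1 (plain Newton-min).** While the current point $x$ does not solve $\mathrm{LC}(M,q)$, do the following.

1. Set $A:=\{i:x_i\le(Mx+q)_i\}$.
2. Replace $x$ by the point $x^+$ such that $x^+=0$ on $A$ and $Mx^++q=0$ outside $A$.

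We call $A$ the *active set*. No tie occurs in step 1 along our cycles, so the treatment of ties is irrelevant.

It is convenient to write $x=b-u$ and to regard $b$ as an upper obstacle for $u$. Consider index sets $A_1,\dots,A_p$, numbered cyclically, with $A_t\neq A_{t+1}$. Let $b$ be defined on their union, and let $u_t$ satisfy
$$u_t=b\ \text{ on }A_t,\qquad Mu_t=0\ \text{ outside }A_t. \tag{2.1}$$
We call these data a *strict cycle* if the following holds for every $t$ and every index $y$ that belongs to some of the sets but not to all:
$$\begin{array}{c|cc} & y\in A_{t+1}& y\notin A_{t+1}\\ \hline y\in A_t& (Mu_t)(y)<0&(Mu_t)(y)>0\\ y\notin A_t& u_t(y)>b(y)&u_t(y)<b(y)\end{array} \tag{2.2}$$

**Lemma 2.2 (cycling criterion).** *If the P-matrix $M$ has a strict cycle, then algorithm 2.1 has a cycle for every $q$ in a nonempty open set.*

PROOF. Extend $b$ outside $\bigcup_tA_t$ by values larger than those of all the $u_t$. Let $Z=\bigcap_tA_t$ and $q=-Mb+\Gamma\mathbf 1_Z$, where $\Gamma$ exceeds every component of every $Mu_t$. The point $x^t=b-u_t$ satisfies $Mx^t+q=-Mu_t+\Gamma\mathbf 1_Z$. By (2.1), it is the point computed from the active set $A_t$. By (2.2), it is not a solution, and step 1 selects $A_{t+1}$ without ties. These strict inequalities persist under small changes of $q$. □

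## 3 Fronts in dimension one

In this section, $\alpha$ is a non-monotone elliptic stencil on $\mathbb Z$. Its Laurent polynomial factors as
$$\sum_j\alpha_jz^j=(2-z-z^{-1})\beta(z),$$
where $\beta$ is symmetric and positive on the unit circle. We scale $\alpha$ so that $\beta(1)=1$, and denote by $m$ the largest index with $\alpha_m\ne0$.

The Fourier coefficients $\gamma_j$ of $1/\beta$ are even in $j$, decay exponentially, and sum to 1. Put $\rho(j)=\min(j,0)$ and $R=\gamma*\rho$. Then, for some $c>0$,
$$\alpha*R=\delta_0,\qquad R(j)=\rho(j)+O(e^{-c|j|}). \tag{3.1}$$

We want a nonnegative $f$ whose potential $R*f$ is negative on the support of $f$, although it tends to 0 at $+\infty$. The first lemma prepares the existence proof. Its argument is in the spirit of Pringsheim's theorem on power series with nonnegative coefficients.

**Lemma 3.1 (nonnegative tails vanish).** *Let $f$ be a probability distribution on $\mathbb Z$, with finite mean and support bounded below. If $U=R*f$ is nonnegative on $[j_0,\infty)$, then it vanishes there.*

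PROOF. The sequence $U$ is bounded at $+\infty$ and grows linearly at $-\infty$. The sequence $\beta*U=\rho*f$ is nonpositive and not identically zero.

We first prove a claim. *If $z\ge1$, $\beta(z)>0$, and $p_j:=U_jz^j$ is bounded for $j\geq j_0$, then $p_j$ decays exponentially at $+\infty$.* Sum the inequalities $\sum_i\beta_iz^ip_{j-i}\le0$ over $k\le j\le l$, where $k\ge j_0+m$ and $l\ge k+2m$. This gives
$$\beta(z)\sum_{j=k+m}^{l-m}p_j\le C\sum_{j=k-m}^{k+m-1}p_j+C\sum_{j=l-m+1}^{l+m}p_j ,$$
with $C$ independent of $k$ and $l$. The right-hand side is bounded, so the tails $T_k=\sum_{j\ge k}p_j$ are finite. Letting $l\to\infty$ gives $\beta(z)T_{k+m}\le C(T_{k-m}-T_{k+m})$, which proves the claim.

By the claim with $z=1$, the series $\sum_{j\ge j_0}U_jz^{j-j_0}$ has a radius of convergence $r>1$. For $1<z<r$,
$$\beta(z)\sum_{j\in\mathbb Z}U_jz^j=\sum_{j\in\mathbb Z}(\rho*f)_jz^j<0. \tag{3.2}$$
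Hence $\beta$ does not vanish on $[1,r)$ and is positive there. It follows that
$$\sum_{j\ge j_0}U_jz^{j-j_0}\le\sum_{j<j_0}|U_j|z^{j-j_0}\qquad(1<z<r). \tag{3.3}$$
If $r$ were finite, (3.3) would give convergence at $z=r$. Then (3.2) would hold at $r$, so that $\beta(r)>0$, and the claim would contradict the definition of $r$. Thus $r=\infty$. As $z\to\infty$, the right-hand side of (3.3) tends to 0, which forces $U_j=0$ for $j\ge j_0$. □

**Lemma 3.2 (failure of the maximum principle).** *There are a finite set $K\subset\{0,1,2,\dots\}$, a probability distribution $f$ with support $K$, and a number $g>0$ such that $R*f=-g$ on $K$.*

PROOF. Call a finite nonempty set $K\subset\mathbb Z$ *admissible* if $R*f<0$ on $K$ for some $f\ge0$ supported in $K$. Suppose that no set is admissible.

Ville's theorem of the alternative [4] states that, for a real matrix $G$, either $Gf<0$ for some $f\ge0$, or $G^\top\mu\ge0$ for some nonzero $\mu\ge0$. Apply it to $(R(i-j))_{i,j\in-K}$ and reflect the indices. Every finite nonempty $K$ then carries a probability distribution $f$ with $R*f\ge0$ on $K$.

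Let $K_\infty=\{j>-m:j\ne0\}$, and let $f^l$ be such a distribution for $K_\infty\cap(-\infty,l]$, where $l\ge1$. From $(R*f^l)(1)\ge0$ and (3.1), the means of the $f^l$ are bounded. A subsequence therefore converges pointwise to a probability distribution $f$ on $K_\infty$ with finite mean. Since $R$ is bounded above, Fatou's lemma shows that $U=R*f$ is nonnegative on $K_\infty$. By lemma 3.1, $U=0$ on $[1,\infty)$.

Let $k\geq1$ be the largest index with $\alpha_k>0$. Since $f=\alpha*U$,
$$0\le f_k=\sum_{j=k-m}^0\alpha_{k-j}U_j\le\alpha_kU_0 .$$
Hence $U\ge0$ on $(-m,\infty)$, and lemma 3.1 shows that $U$ vanishes there. Next, $0=f_0=\alpha_mU_{-m}$ gives $U_{-m}=0$. Consequently $(\gamma*f)_j=2U_j-U_{j-1}-U_{j+1}$ vanishes on the support of $f$. This contradicts
$$\sum_jf_j(\gamma*f)_j=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\sum_j f_je^{ij\theta}|^2}{\beta(e^{i\theta})}\,d\theta>0 .$$

Admissible sets therefore exist. We finish with a minimality argument familiar from the theory of almost semimonotone matrices [10]. Let $K$ be admissible and minimal for inclusion. The convex cone $\{f\in\mathbb R^K:R*f<0\text{ on }K\}$ meets the nonnegative orthant. By minimality it avoids the boundary of that orthant, so it lies in the interior. In particular it contains no line, and the matrix $(R(i-j))_{i,j\in K}$ is nonsingular. The solution of $R*f=-1$ on $K$ belongs to the cone and is therefore positive. Normalize it, and translate $K$ into the nonnegative integers. □

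Fix $K$, $f$, $g$ as in lemma 3.2, and put $U=R*f$. For an integer $D>\max(g,\max K)$ and integers $t\ge1$, define
$$\varepsilon=\frac{2g}{3D},\qquad s_t=t^{\varepsilon-1},\qquad h_t=s_t\big(R(0)-U(-tD)\big),$$
$$K_t=K+tD,\qquad v_t(j)=h_t+s_t\big(U(j-tD)-R(j)\big).$$
The sets $K_t$ are disjoint and are the successive positions of the front. We have
$$v_t(0)=0,\qquad \alpha*v_t=s_t\big(f(\cdot-tD)-\delta_0\big). \tag{3.4}$$
The profile $v_t$ converges exponentially at both ends, and its limit at $+\infty$ is $h_t$.

We shall take $v_t$ as the obstacle on $K_t$. The next lemma says that each profile then violates the obstacle at the next position of the front, and at no other.

**Lemma 3.3 (propagation).** *One can choose $D$ and $t_0$ such that $h_t$ is positive and increasing for $t\ge t_0-1$, $h_t\sim Dt^\varepsilon$, and, for $t>t_0$ and $j\in K_t$,*
$$h_{t-2}+\tfrac14gs_t\le v_t(j)\le h_{t-1}-\tfrac14gs_t, \tag{3.5}$$
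$$v_{t-1}(j)\ge v_t(j)+\tfrac18gs_t, \tag{3.6}$$
$$v_r(j)\le v_t(j)-\tfrac18gs_t\qquad(r\ge t_0,\ r\notin\{t-1,t\}). \tag{3.7}$$

PROOF. Let $C_0=R(0)+\sum_jjf_j$. By (3.1), for fixed $D$ and $t\to\infty$,
$$h_t=s_t\big(tD+C_0+O(e^{-ct})\big),\qquad h_{t+1}-h_t=s_t\big(\tfrac23g+o(1)\big).$$
On $K_t$ we have $v_t=h_t-s_t(g+o(1))$. Since $s_{t+1}/s_t\to1$, the assertions on $h_t$ and (3.5) follow for large $t_0$.

Take $D$ so large that $|U|$ and $|R|$ are at most $g/20$ on $[D,\infty)$. Then
$$|v_r(j)-h_r|\le gs_r/10\qquad(r<t,\ j\in K_t).$$
For large $t_0$, the sequence $h_r+gs_r/10$ is increasing for $r\ge t_0$, and $s_{t-2}\le\frac54s_t$. Together with (3.5), this proves (3.6), and also (3.7) for $r\le t-2$.

It remains to treat $r>t$. By (3.1), there is a constant $C$ such that $U(i)\le i+C$ for all $i$, and such that $U(-i)\ge-i-C$ and $|R(i)|\le C$ for $i\ge0$. Hence, with $C_1\ge0$ independent of $D$, $r$ and $t$,
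$$v_r(j)\le s_r(tD+C_1)\le s_{t+1}(tD+C_1)=s_t\big(tD+C_1-D+\tfrac23g+o(1)\big).$$
On the other hand, $v_t(j)=s_t(tD+C_0-g+o(1))$. It suffices to require also $D\ge C_1-C_0+2g$, and then to take $t_0$ large. □

## 4 Nonconvergence for $d\ge2$

We first build a cycle on an infinite cylinder and then transfer it to periodic grids. Until proposition 4.4, $a$ is an elliptic stencil on $\mathbb Z^2$ whose marginal $\alpha_j=\sum_la_{(j,l)}$ is not monotone. This marginal is elliptic, since its symbol is $\hat a(\theta_1,0)$. We scale $a$ so that $\beta(1)=1$ and keep the notation of section 3.

Let $W$ be a large integer and $X=\mathbb Z\times\mathbb Z_W$, with origin $o$. The sets $\{j\}\times\mathbb Z_W$ are called *circles*. Write $Lu=a*u$. From now on, constants do not depend on $W$.

Let $\|\nabla u\|^2$ be the sum of the squared differences of $u$ over nearest neighbours. Let $H$ be the Hilbert space with squared norm $u(o)^2+\|\nabla u\|^2$. Write $u=\bar u+\tilde u$, where $\bar u$ is the mean of $u$ on each circle. Poincaré's inequality on the circles gives
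$$\|\tilde u\|_{\ell^2}\le W\|\nabla u\|. \tag{4.1}$$
Finitely supported functions are dense in $H$. Indeed, $\tilde u$ can be truncated, while $\bar u$ can be made constant far out and then brought linearly to zero over arbitrarily long intervals.

For finitely supported functions, put $E(u,v)=\sum v\,Lu$ and $E(u)=E(u,u)$. By Parseval's identity, $E(u)$ lies between two positive constant multiples of $\|\nabla u\|^2$. So $E$ extends to $H$, and
$$E(u,v)=\sum v\,Lu\qquad\text{if }u,v\in H\text{ and }v\text{ or }Lu\text{ has finite support}. \tag{4.2}$$
In particular, $|Lu(y)|\le CE(u)^{1/2}$, and $\sum Lu=0$ when $Lu$ has finite support.

Data on a finite nonempty set $A$ have a unique extension $u\in H$ with $Lu=0$ outside $A$. This *harmonic extension* minimizes $E$ among all extensions.

Let $S$ be the support of $a$. It contains 0, since $a_0$ is the mean of $\hat a$. Let $|y|_S$ be the least number of elements of $S$ with sum $y$. Set
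$$J=\lceil(\log W)^2\rceil,\quad N=JW,\quad \ell=4\,\mathrm{card}\,S,\quad B=(N,0)+\{y:|y|_S\le\ell\}.$$
For large $W$, the set $B+S$ embeds in $X$, and $B$ lies in the region $y_1>3N/4$. The following estimates use standard Fourier and cutoff arguments.

**Lemma 4.1 (estimates on the cylinder).** *Let $W$ be large and $w\in H$.*

*(i) For $y\in B$, $\ |w(y)-w(o)|^2\le CJE(w)$.*

*(ii) If $Lw=0$ outside $B$, then $|w(y)-w(o)|\le W^{-2}E(w)^{1/2}$ for $y_1\le N/2$.*

*(iii) Let $\Lambda\ni o$ be a finite union of circles. If $w=0$ on $\Lambda$ and $Lw=0$ outside $B\cup\Lambda$, then $w(y)^2\le C(1+|y_1|)E(w)/W$ for $y_1\le N/2$.*

PROOF. For (i), we may assume that $w$ has finite support. Fourier inversion and the Cauchy–Schwarz inequality give
$$|w(y)-w(o)|^2\le\frac{CE(w)}W\sum_{|l|\le W/2}\int_{-\pi}^{\pi}\frac{|e^{i\theta\cdot y}-1|^2}{\|\theta\|^2}\,d\theta_1,\qquad\theta_2=\frac{2\pi l}W .$$
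The integral is $O(N)$ for $l=0$ and $O(W/|l|)$ otherwise. Since $N/W+\log W\le2J$, (i) follows.

In cases (ii) and (iii), either $\tilde w$ or $L\tilde w$ vanishes on each circle with $y_1\le3N/4$. Let $\lambda\ge1$ and $j+2\lambda W\le3N/4$. Let $\chi(y)$ equal 1 for $y_1\le j$ and 0 for $y_1\ge j+\lambda W$, and be affine in $y_1$ in between. Then $\sum\chi^2\tilde wL\tilde w=0$, so the symmetry of $a$ gives
$$E(\chi\tilde w)=-\frac12\sum_{y,k}a_k\big(\chi(y+k)-\chi(y)\big)^2\tilde w(y)\tilde w(y+k).$$
Put $\mu(j)=\sum_{y_1\le j}\tilde w(y)^2$. By (4.1),
$$\mu(j)\le CW^2E(\chi\tilde w)\le C'\lambda^{-2}\mu(j+2\lambda W).$$
Fix $\lambda$ with $C'\lambda^{-2}\le\frac12$ and iterate. For large $W$,
$$\mu(N/2)\le CW^2\,2^{-J/(8\lambda)}E(w)\le W^{-6}E(w). \tag{4.3}$$

It remains to estimate $\bar w$. Its differences $p_j=\bar w(j+1)-\bar w(j)$ satisfy $\sum p_j^2\le CE(w)/W$. In case (iii), $\bar w(0)=0$, and the result follows from the Cauchy–Schwarz inequality and (4.3).

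In case (ii), $(\beta*p)_{j-1}-(\beta*p)_j=(\alpha*\bar w)_j=0$ for $j\le3N/4$. Being square summable, $\beta*p$ vanishes there. Since $p=\gamma*(\beta*p)$, we get $\sum_{j\le N/2}|p_j|\le Ce^{-cN/4}E(w)^{1/2}$. With (4.3), this proves (ii). □

We now find a site of $B$ whose influence at a distance has the wrong sign. The idea is to fix all the values in $B$ except along a path that ends with a positive coefficient.

**Lemma 4.2 (a site of negative influence).** *There is $\kappa>0$ with the following property. For every large $W$, there are a nonempty set $P\subset B$ and a site $e\in B\setminus P$ such that the harmonic extension $\varphi$ of the data $\varphi(e)=1$, $\varphi|_P=0$ satisfies $\varphi(o)\le-\kappa$.*

PROOF. In this proof, points of $B$ are written relative to its centre. For $y\in B$, let $\varphi_y$ be the harmonic extension of $\delta_y|_B$. These functions sum to 1, and $\varphi_y=\delta_y$ if $|y|_S<\ell$. Hence some $z$ with $|z|_S=\ell$ satisfies $\varphi_z(o)\ge1/\mathrm{card}\,B$.

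Among the decompositions $z=\tau_1+\dots+\tau_\ell$ with $\tau_i\in S$, choose one that maximizes $\sum\|\tau_i\|^2$. Some $\tau$ occurs at least four times, and we put its occurrences first. The partial sums $z_0=0,\dots,z_\ell=z$ satisfy $|z_i-z_j|_S=|i-j|$, and $z_i=i\tau$ for $i\le4$.

Choose $k\ne0$ with $a_k>0$. One of $\pm k$ is at $S$-distance at least 2 from both $\tau$ and $2\tau$. Otherwise $i\tau-k$ and $j\tau+k$ would belong to $S$ for some $i,j\in\{1,2\}$. Their sum has length $i+j$, which forces $i=j=1$. But replacing $\tau,\tau$ by $\tau-k,\tau+k$ would increase the sum of squares.

We may assume that $k$ itself has this property. It is also at distance at least 2 from $z_i$ for $i\ge3$. So two distinct points of the path $z_\ell,\dots,z_0,k$ are coupled by the stencil exactly when they are consecutive. Stop the path after its first positive coupling. We obtain points $p_0=z,p_1,\dots,p_r$ whose couplings $c_i=a_{p_i-p_{i-1}}$ are negative for $i<r$ and positive for $i=r$. Moreover, $|p_i|_S<\ell$ for $i\ge1$.

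Set $e=p_r$ and $P=B\setminus\{p_0,\dots,p_r\}$. The set $P$ contains $-z$. Then $\varphi=\sum_i\varphi(p_i)\varphi_{p_i}$, and $E(\varphi,\varphi_{p_i})=L\varphi(p_i)=0$ for $i<r$.

The matrix $G=(E(\varphi_{p_i},\varphi_{p_j}))_{0\le i,j<r}$ of these equations is positive definite, since the functions are independent and vanish on $P$. It is tridiagonal, with off-diagonal entries $c_1,\dots,c_{r-1}$ and diagonal entries at most $E(\delta_z)=a_0$. The right-hand side is $(0,\dots,0,-c_r)$. Cramer's rule and Hadamard's inequality give
$$\varphi(z)=\frac{\prod_{i=1}^r(-c_i)}{\det G}\le-\prod_{i=1}^r\frac{|c_i|}{a_0}.$$
Since $r\le\ell+1$, the last product is bounded below independently of $W$. Finally, $\varphi(o)=\varphi(z)\varphi_z(o)$. □

**Lemma 4.3 (a cycle on the cylinder).** *For every large $W$, the operator $L$ has a strict cycle in which the sets $A_t$ are finite and nonempty and the $u_t$ belong to $H$.*

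PROOF. Take $P$, $e$, $\varphi$ from lemma 4.2, and note that $0<E(\varphi)\le a_0$. Regard $v_t$ as a function of $y_1$, so that $v_t\in H$. Put $t_1=\lfloor W^{1/6}\rfloor$ and
$$F_0=\{0\}\times\mathbb Z_W,\qquad F_t=K_t\times\mathbb Z_W\quad(t_0<t\le t_1).$$
Define the obstacle by
$$b=0\ \text{ on }P\cup F_0,\qquad b=v_t\ \text{ on }F_t,\qquad b(e)=h_{t_0}/\varphi(o)\in[-h_{t_0}/\kappa,0).$$
Let $u_t$ be the harmonic extension of $b|_{A_t}$, where
$$A_{t_0}=P\cup\{e\},\qquad A_t=P\cup\{e\}\cup F_0\cup F_t\quad(t_0<t\le t_1).$$

*The front starts.* We have $u_{t_0}=b(e)\varphi$, so $Lu_{t_0}(e)=b(e)E(\varphi)<0$. By lemma 4.1(ii), $u_{t_0}=h_{t_0}+O(W^{-2})$ on $F_0$ and on all the $F_t$. Since $s_t\ge1/t_1$, (3.5) shows that $u_{t_0}>b$ on $F_0\cup F_{t_0+1}$ and $u_{t_0}<b$ on the later fronts.

*The front advances.* Let $t_0<t\le t_1$ and $w_t=u_t-v_t$. By (3.4), $w_t$ vanishes on $F_0\cup F_t$ and $Lw_t=0$ outside $A_t$. Its values on $P\cup\{e\}$ are $O(t_1)$. Comparison with the extension by zero gives $E(w_t)=O(t_1^2)$. By lemma 4.1(iii),
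$$|w_t|+|Lw_t|\le Ct_1^{3/2}W^{-1/2}\le Ct_1^{-3/2}\qquad\text{for }|y_1|\le2Dt_1 .$$
The margins in (3.4), (3.6) and (3.7) are at least a positive constant times $1/t_1$. Hence, for large $W$:

- $Lu_t<0$ on $F_0$ and $Lu_t>0$ on $F_t$, and these values are $O(1)$;
- $u_t>b$ on $F_{t+1}$, if $t<t_1$;
- $u_t<b$ on $F_r$, for $t_0<r\le t_1$ and $r\notin\{t,t+1\}$.

*The site $e$ is released.* Write $u,v,w,h$ for $u_t,v_t,w_t,h_t$ at $t=t_1$. We show that $Lu(e)>0$. Put
$$\Phi=\sum_{F_0\cup F_{t_1}}Lu=-\sum_{P\cup\{e\}}Lu .$$
On $P\cup\{e\}$ we have $w=-h+O(1)$ and $Lw=Lu$. Thus (4.2) gives
$$E(w)=\sum_{P\cup\{e\}}w\,Lw=h\Phi+O\big(E(w)^{1/2}\big).$$
Since $w(o)=0$, lemma 4.1(i) gives $E(w)\ge h^2/(CJ)$. Now $h\sim DW^{\varepsilon/6}$, whereas $J\sim(\log W)^2$. So $E(w)\to\infty$ and, for large $W$,
$$\Phi\ge\frac{E(w)}{2h}\ge\frac h{2CJ}\longrightarrow\infty .$$
Compute $E(u,\varphi)$ in two ways by (4.2), and use lemma 4.1(ii):
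$$b(e)E(\varphi)=Lu(e)+\sum_{F_0\cup F_{t_1}}\varphi\,Lu=Lu(e)+\varphi(o)\Phi+O(W^{-1}).$$
The left-hand side is bounded. Hence $Lu(e)\ge\kappa\Phi-C>0$ for large $W$.

*The cycle closes.* Fix such a $W$. Each $Lu_t(e)$ is an affine function of $b(e)$. Its slope is the energy of the harmonic extension of $\delta_e|_{A_t}$, which is positive. After a small change of $b(e)$, which preserves all the strict inequalities above, none of the numbers $Lu_t(e)$ is zero. Let $T\in(t_0,t_1]$ be the first index with $Lu_T(e)>0$. Discard the fronts and the sets with indices larger than $T$, and put
$$A_{T+1}=P\cup F_0 .$$

The Lax–Milgram lemma gives $\zeta\in H$ with $\zeta=0$ on $P$, $L\zeta=1$ on $F_0$, and $L\zeta=0$ outside $P\cup F_0$. Replace $b$ on $F_0$ by $\eta\zeta$, where $\eta>0$ is small enough to preserve the previous strict inequalities. Then $u_{T+1}=\eta\zeta$, so $Lu_{T+1}>0$ on $F_0$. Recall that $b(e)<0$ and that $b>0$ on $F_t$ for $t>t_0$. For small $\eta$, we therefore have $u_{T+1}(e)>b(e)$, and $u_{T+1}<b$ on these fronts.

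We have verified every condition of (2.2) for the cycle
$$A_{t_0}\to A_{t_0+1}\to\dots\to A_T\to A_{T+1}\to A_{t_0}.\qquad\square$$

**Proposition 4.4 (nonconvergence for $d\ge2$).** *Let $a$ be a non-monotone elliptic stencil on $\mathbb Z^d$, with $d\ge2$. For every sufficiently large integer $W$, there are $n_0$ and $\sigma_0>0$ with the following property. If $n\ge n_0$ is a multiple of $W$ and $0<\sigma\le\sigma_0$, then algorithm 2.1 has a cycle on $\mathrm{LC}(M_{n,\sigma},q)$ for every $q$ in a nonempty open set.*

PROOF. For a large integer $Q$, the first component of the surjective homomorphism
$$\pi:\mathbb Z^d\to\mathbb Z^2,\qquad\pi(k)=(k_1+Qk_2+\dots+Q^{d-1}k_d,\ k_2),$$
is injective on the support of $a$. The stencil $a'_y=\sum_{\pi(k)=y}a_k$ therefore has a non-monotone marginal. Its symbol is
$$\hat a(\theta_1,\ Q\theta_1+\theta_2,\ Q^2\theta_1,\dots,Q^{d-1}\theta_1),$$
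which vanishes only at the origin of the two-dimensional torus and has a positive definite Hessian there. So $a'$ is elliptic. Scaling an operator by a positive constant preserves strict cycles, and lemma 4.3 applies to $a'$.

Take the cycle of that lemma. For large $l$, let $u_t^l$ minimize $E$ among the functions that equal $b$ on $A_t$ and vanish outside the strip $|y_1|<l$. Finitely supported functions are dense in $H$, and their values can be corrected on the finite set $A_t$. Hence
$$E(u^l_t-u_t)=E(u_t^l)-E(u_t)\to0 .$$
Since $u^l_t-u_t$ vanishes on $A_t$, it tends to zero pointwise. Fix $l$ such that the finitely many inequalities (2.2) hold for the $u_t^l$.

For large $n$, the strip embeds in $\mathbb Z_n\times\mathbb Z_W$ without new couplings. Add its complement to every $A_t$, with $b=0$ there. This gives a strict cycle for convolution by $a'$ on that torus. The matrices of the systems (2.1), restricted to the unknowns outside $A_t$, are positive definite and independent of $n$. So the strict cycle persists when $\sigma I$ is added, for all $\sigma$ up to some $\sigma_0>0$ independent of $n$.

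If $W$ divides $n$, then $\pi$ induces a surjection $\mathbb Z_n^d\to\mathbb Z_n\times\mathbb Z_W$, and
$$M_{n,\sigma}(u\circ\pi)=(\sigma u+a'*u)\circ\pi .$$
The strict cycle thus lifts to one for $M_{n,\sigma}$, and lemma 2.2 concludes the proof. □

## 5 The convergent stencils

Call an elliptic stencil *convergent* if algorithm 2.1 solves $\mathrm{LC}(M_{n,\sigma},q)$ for all $n$, all $\sigma>0$, all $q$ and all starting points.

**Proposition 5.1 (characterization).** *An elliptic stencil in dimension $d\ge2$ is convergent if and only if it is monotone. If it is not monotone and $0<\sigma_n\to0$, then the set of $n$ for which the algorithm has a cycle on some $\mathrm{LC}(M_{n,\sigma_n},q)$ has density one and contains all large powers of 2.*

PROOF. For a monotone stencil, $M_{n,\sigma}$ is an M-matrix. The algorithm then terminates for every $q$ and every starting point [6, 7].

For a non-monotone stencil, proposition 4.4 shows that the set in question contains all large multiples of each integer $W\ge W_0$, for some $W_0$. Taking for $W$ a power of 2 gives the last assertion. The integers with no prime factor in $[W_0,W_1]$ have density $\prod(1-1/p)$, where $p$ runs over the primes of that interval. This product tends to 0 as $W_1\to\infty$. □

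The classical order barrier for monotone stencils now becomes a barrier for the algorithm. The order below is that of the operator itself, without any correction of the right-hand side.

**Corollary 5.2 (order barrier).** *Let $d\ge2$. An elliptic stencil of order higher than two, meaning that $\hat a(\theta)$ is a quadratic form up to $o(\|\theta\|^4)$, is not convergent.*

PROOF. The quartic Taylor term $\frac1{24}\sum_ka_k(k\cdot\theta)^4$ vanishes identically. The off-centre coefficients are not all zero, so one of them is positive. □

Proposition 5.1 gives exact thresholds for three familiar planar schemes. In the last two, $\sigma I$ represents a lumped mass matrix, and ellipticity follows from the equivalence of the Dirichlet integral with $\|\nabla u\|^2$.

**Example 5.3 (mixed derivative).** Central differences for $-\partial_{11}-2\nu\partial_{12}-\partial_{22}$, with $|\nu|<1$, have the symbol
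$$4-2\cos\theta_1-2\cos\theta_2+2\nu\sin\theta_1\sin\theta_2 .$$
This stencil is elliptic, because $\sin^2\theta\le2-2\cos\theta$. Its corner coefficients are $\pm\nu/2$, so it is convergent only for $\nu=0$. Thus the neighbourhood of the five-point Laplacian provided by the perturbation theorem of [6] cannot be uniform in $n$ and $\sigma$. Likewise, the expectation of [9] does not extend to arbitrary data on periodic grids when $h^2/\Delta t\to0$.

**Example 5.4 (linear elements).** Tile the plane by translates of a triangle and of its image under a half-turn. The stiffness coefficient of an edge for the Laplacian is $-\cot\omega$, where $\omega$ is the opposite angle. The stencil is convergent if and only if the triangle has no obtuse angle.

**Example 5.5 (bilinear elements).** On congruent rectangles of aspect ratio $r\ge1$, the off-centre stiffness coefficients for the Laplacian are $(r^{-1}-2r)/3$, $(r-2r^{-1})/3$ and $-(r+r^{-1})/6$. The stencil is convergent if and only if $r\le\sqrt2$.

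## 6 Perspective

Two restrictions of the proof remain to be examined. Periodicity in the transverse direction gives fronts without endpoints, and we have not proved the result for a box with Dirichlet conditions on all sides. The second dimension lets the set $B$ occupy a negligible part of a cross-section, so that it hardly disturbs the front. The case $d=1$ is therefore open. It includes the fourth order differences used for American options in [3].

Another question concerns the size of the first cycle. The proof needs $W^{\varepsilon/6}$ to be large compared with $(\log W)^2$, and $\varepsilon$ is small for nearly monotone stencils. The resulting grids are far larger than those used in computation, so the result is compatible with good practical behaviour. It does show that a convergence theorem for a non-monotone elliptic stencil on periodic grids of dimension $d\ge2$ must restrict the grid size, the shift, the data or the starting point.
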